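\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sys}{\ensuremath{\mathcal{E}}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\mg}{\mathrm{mg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\par\smallskip}
\newcommand{\prob}[3]{\par\smallskip\noindent{\bf Name:} #1\par\noindent{\bf Given:} #2\par\noindent{\bf Question:} #3\par\smallskip}

\begin{document}
\sloppy

\title{Young and Dodgson Elections Have No Dichotomy on Finitely Defined Domains, Unless $\p=\np$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting the voters' preferences can make the winner problem of an election system easy while its score problem stays hard. We ask which restrictions do this, among the domains of total orders that are defined by finitely many forbidden configurations. This family includes the single-peaked, single-crossing, and group-separable domains. We show that for Young and Dodgson elections the two complexities can be prescribed separately. For all nondecreasing, logspace-computable functions with $f(r)\leq g(r)\leq r$, we construct such a domain on which the winner problem is solvable in time $N^{O(f(N)+1)}$ and is at least as hard as Independent Set on subcubic graphs with $f(r)$ edges padded to length $r$, while the score problem satisfies the same two bounds with $g$. It follows that, unless $\p=\np$, neither problem has a dichotomy between \p\ and \np-hard. Under the same assumption it is undecidable, and in fact $\Sigma^0_2$-complete, whether a given domain makes winner easy, whether it makes score easy, and whether it makes score no harder than winner. For Young elections, these conclusions about score hold even for group-separable domains that are closed under duplicating voters.
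\end{abstract}

\section{Introduction}

The election systems of Young~\cite{young} and Dodgson~\cite{dodgson} measure how far each candidate is from winning all pairwise comparisons, and they elect the candidates who are closest. Their score problems are \np-complete and their winner problems are $\Theta_2^p$-complete~\cite{btt,hhr,rsv,bbhh}. The standard response is to restrict the preferences. For example, both winner problems are in \p\ for single-peaked electorates~\cite{bbhh}.

Fitzsimmons and Hemaspaandra~\cite{fh} discovered that a restriction need not help the two problems equally. For dichotomous preferences, Young winners can be found in polynomial time, although the score problem remains \np-complete. This was the only separation that they found among three domains. They also proved that for Kemeny elections, score reduces to winner on every domain that is closed under deleting candidates. Their work raises a general question. For Young and Dodgson, which domains make winner easy, which make score easy, and which separate the two?

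So far, questions of this kind have been answered one domain at a time (see the survey by Elkind, Lackner, and Peters~\cite{elp}). There is a natural setting in which to look for a general answer. The single-peaked, group-separable, and single-crossing domains are each characterized by finitely many forbidden configurations~\cite{bh,bcw}. Lackner and Lackner~\cite{ll} formalized this way of defining domains, and some algorithms work for every domain so defined~\cite{nearly}. One would like a theorem that reads off the complexity of score and winner from the list of configurations, as the dichotomy theorems for scoring rules read off the complexity of manipulation and control from the scoring vectors~\cite{hh,hs}.

We show that no such theorem exists unless $\p=\np$. Our main result uses a scale of complexity levels that runs from polynomial time to \np-hardness. We can choose any level for winner and any level at least as high for score, and we obtain finitely many forbidden configurations whose domain realizes both. This holds for Young, strongYoung, Dodgson, and weakDodgson elections, with total-order votes. So on this scale the only relation between the two problems is the obvious one, that winners can be computed from scores.

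If $\p\neq\np$, we obtain domains on which winner is not in \p, score is strictly harder than winner, and score is still not \np-hard. We also obtain that no algorithm can tell from the forbidden configurations whether winner is easy, whether score is easy, or whether score is harder than winner. For all of the systems except Dodgson, the separations with an easy winner problem already occur within the group-separable domain, where the majority relation is transitive. For Young and strongYoung, all of our domains are closed under duplicating voters. We do not obtain this closure property for the two Dodgson systems.

Intermediate problems were first constructed by Ladner~\cite{ladner}, and we use his delayed diagonalization. Bodirsky and Grohe~\cite{bg} proved non-dichotomies for constraint satisfaction. Braunfeld~\cite{braunfeld} proved that joint embedding is undecidable for graph classes with finitely many forbidden induced subgraphs, and Bodirsky and Guzm\'an-Pro~\cite{bgp} proved that tractability of hereditary first-order model checking is undecidable unless $\p=\np$. For elections, the closest results are the separation in~\cite{fh} and the \np-hardness results for group-separable preferences of Faliszewski, Karpov, and Obraztsova~\cite{fko}. We know of no earlier intermediate or undecidability result for the complexity of an election system on finitely defined domains.

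The difficulty is that our domains are closed under deleting voters and candidates. If we simply pad a hard election, then the domain also contains that election without the padding. So we write the run of a machine along the very paths that hold the hard instance together, and deleting part of a run disconnects a path. The run is encoded in the order in which the voters rank the candidates outside their top few. Forbidden configurations can inspect this order, but we show that it adds only a polynomial factor to the time needed to compute scores.

Our domains are artificial, and they do not settle the complexity of any particular natural domain. They show that a classification must use more than finite definability, even when the majority relation is guaranteed to be transitive.

\section{Preliminaries}

An election has a set $C$ of $m$ candidates and a list of $n\geq1$ voters, each of whom states a total order $>$ on $C$. The input lists the voters one by one, and $N$ denotes its length. A \emph{ballot} is an order that is cast by at least one voter. So different ballots are different orders, while different voters may cast the same ballot.

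A candidate is a Condorcet winner if every other candidate is preferred to it by fewer than half of the voters, and a weak Condorcet winner if every other candidate is preferred to it by at most half. The Young score of $p$ is the largest number of voters that can be kept so that $p$ is a weak Condorcet winner. The strongYoung score uses Condorcet winners instead, and is $0$ if no set of voters works. The Dodgson score of $p$ is the least number of swaps of adjacent candidates in the votes that makes $p$ a Condorcet winner, and the weakDodgson score uses weak Condorcet winners. The winners have the highest score in the Young systems and the lowest score in the Dodgson systems. Throughout, \sys\ is one of these four systems.

A subelection is obtained by deleting voters and candidates. A class $\D$ of elections is a \emph{finitely defined domain} if there is a finite set of elections, the \emph{forbidden configurations}, such that $\D$ consists of the elections with no subelection isomorphic to one of them. (The term in~\cite{ll} is ``finitely configuration definable.'') Membership in such a domain is in \p. Finitely defined domains are effectively closed under intersection. They are also effectively closed under union: an election that lies outside two of them contains a forbidden configuration of each, and so has a subelection of bounded size that lies outside both.

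An election is \emph{group-separable}~\cite{inada} if every set of at least two candidates can be split into two nonempty parts such that each voter ranks one part entirely above the other. This domain is finitely defined~\cite{bh}.

\prob{\sys-Score on $\D$}{An election in $\D$, a candidate $p$, and a number $k$.}{Is the score of $p$ at least $k$ (for the Young systems) or at most $k$ (for the Dodgson systems)?}

\prob{\sys-Winner on $\D$}{An election in $\D$ and a candidate $p$.}{Is $p$ a winner?}

The score problem is in \np, and the winner problem polynomial-time Turing-reduces to it.

A \emph{gauge} is a nondecreasing function $f:\mathbb{N}\to\mathbb{N}$ with $f(r)\leq r$ that can be computed from $1^r$ in logarithmic space. We write $\alpha(G)$ for the independence number of $G$ and $\tau(G)=\|V(G)\|-\alpha(G)$ for its vertex cover number.

\prob{$f$-Independent-Set}{A string $1^r$, a graph $G$ with maximum degree at most three, no isolated vertices, and between $1$ and $f(r)$ edges, and a number $t$ with $0\leq t\leq\|V(G)\|$.}{Is $\alpha(G)\geq t$?}

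A problem \emph{has level $f$} if it is solvable in time $N^{O(f(N)+1)}$ and $f$-Independent-Set polynomial-time many-one reduces to it. If $f$ is bounded, such a problem is in \p. If $f(r)=r$ for all large $r$, it is \np-hard, since Independent Set is \np-hard for maximum degree three~\cite{gjs}. We will use the fact that subdividing an edge twice increases each of $\alpha$ and $\tau$ by one~\cite{poljak}.

\section{Finitely Defined Domains}

We state the main result and derive its consequences. It is proved in Sections~\ref{s:graphs}--\ref{s:easy}.

\begin{theorem}\label{t:main}
Let \sys\ be Young, strongYoung, Dodgson, or weakDodgson, and let $f\leq g$ be gauges. There is a finitely defined domain on which \sys-Winner has level $f$ and \sys-Score has level $g$. Moreover:
\begin{enumerate}
\item If $f=0$ and \sys\ is not Dodgson, the domain can be chosen to contain only group-separable elections.
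\item If \sys\ is Young or strongYoung, the domain (also the one in part~1) is closed under duplicating voters.
\item The forbidden configurations (also those in part~1) can be computed from logspace machines for $f$ and $g$.
\end{enumerate}
\end{theorem}

The domains in the next two theorems come from Theorem~\ref{t:main}. So for the Young systems they are closed under duplicating voters.

\begin{theorem}\label{t:ladner}
Assume $\p\neq\np$. For each of the four systems \sys, there are finitely defined domains with the following properties.
\begin{enumerate}
\item \sys-Winner is not in \p, \sys-Score does not polynomial-time Turing-reduce to \sys-Winner, and neither problem is \np-hard under polynomial-time Turing reductions.
\item \sys-Winner is in \p, and \sys-Score is neither in \p\ nor \np-hard under polynomial-time Turing reductions. If \sys\ is not Dodgson, this domain is group-separable.
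\end{enumerate}
\end{theorem}

\begin{proofs}
A \emph{controller} is a Turing machine without input that at every moment displays a mode in $\{0,1,2\}$. Let $\mu(r)$ be its mode after $\lfloor\log_2r\rfloor$ steps. Let $f(r)$ be the largest $j\in\{1,\ldots,r\}$ with $\mu(j)=2$, and let $g(r)$ be the largest such $j$ with $\mu(j)\geq1$, in each case $0$ if there is none. These are gauges with $f\leq g$. Let $W$ and $S$ be the winner and score problems on the domain that Theorem~\ref{t:main} gives for them.

If the controller eventually stays in mode~2, then $W$ is \np-hard. If it eventually stays in mode~1, then $W\in\p$ and $S$ is \np-hard. If it eventually stays in mode~0, then $W,S\in\p$.

By the recursion theorem, the controller may use its own description. So it can compute the forbidden configurations and then decide $W$ and $S$ by brute force. Let $T_1,T_2,\ldots$ be the clocked polynomial-time oracle machines. For $i=1,2,\ldots$ our controller performs three searches.
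\begin{itemize}
\item In mode~2, it looks for an input on which $T_i$ with the empty oracle disagrees with $W$.
\item In mode~1, it looks for an input on which $T_i$ with oracle $W$ disagrees with $S$.
\item In mode~0, it looks for an input on which $T_i$ with oracle $S$ disagrees with SAT.
\end{itemize}
A search that never ends would put an \np-hard problem in \p. So all searches end. Since $W$ reduces to $S$, this proves part~1. For part~2, replace $f$ by $0$ and omit the searches in mode~2.
\end{proofs}

\begin{theorem}\label{t:undec}
Assume $\p\neq\np$, and let \sys\ be one of the four systems. Given a finite set of forbidden configurations, each of the following questions about its domain is $\Sigma^0_2$-complete, and hence undecidable.
\begin{enumerate}
\item Is \sys-Winner in \p?
\item Is \sys-Score in \p?
\item Does \sys-Score polynomial-time Turing-reduce to \sys-Winner?
\end{enumerate}
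If \sys\ is not Dodgson, the last two questions are $\Sigma^0_2$-hard even for group-separable domains.
\end{theorem}

\begin{proofs}
Each question asks whether some $T_i$ is correct on all inputs, and so is in $\Sigma^0_2$. We reduce from the $\Sigma^0_2$-complete problem of whether a given machine $A$ enumerates a finite set.

For question~1, use the controller that, for $i=1,2,\ldots$, waits in mode~0 until $A$ has enumerated $i$ elements and then performs the mode~2 search for $T_i$. As before, every search ends. If the set is finite, the controller eventually stays in mode~0, and $W\in\p$. Otherwise every $T_i$ is refuted, and $W\notin\p$.

For questions~2 and~3, replace $f$ by $0$ and use the mode~1 search. Then $W\in\p$, and $S\in\p$ if and only if the set is finite.
\end{proofs}

There are also separations without diagonalization. Take $f=0$ and $g(r)=\min(r,\lfloor\log_2(r+1)\rfloor^2)$. Then winner is in \p\ and score is solvable in time $N^{O(\log^2N)}$. A polynomial-time algorithm for score would solve Independent Set on subcubic graphs with $k$ edges in time $2^{O(\sqrt{k})}$, which would refute the Exponential Time Hypothesis~\cite{ipz,js}.

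\section{Edge-Ordered Graphs}\label{s:graphs}

An \emph{edge-ordered graph} is a loopless multigraph with a total order on its edges. We speak of earlier and later edges. Subgraphs need not be induced, and they inherit the order. The \emph{core} of a graph is its largest subgraph of minimum degree at least two. A \emph{hub} is a vertex that has degree at least three in the core.

The \emph{tripling} of a graph replaces each edge by a path of three edges, called a \emph{triple}. The central edge of a triple is its \emph{middle edge}, and the other two are its \emph{ports}.

\begin{lemma}\label{l:graphs}
From a logspace machine for a gauge $f$ we can compute finitely many edge-ordered graphs such that the class $\G_f$ of edge-ordered graphs with none of them as a subgraph has the following properties.
\begin{enumerate}
\item A graph in $\G_f$ with at most $m$ edges has at most $f(m)$ hubs.
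\item Given an instance $(1^r,G,t)$ of $f$-Independent-Set, we can compute in polynomial time a graph $G^\circ$ and an edge order on its tripling $G^*$ such that $G^\circ$ arises from $G$ by replacing each edge with a path of odd length at least three, $G^*\in\G_f$, and every middle edge of $G^*$ is earlier than every port.
\end{enumerate}
\end{lemma}

\begin{proofs}
We use a counter machine with state set $Q$ and counters $1,\ldots,k$. It starts in state $q_0$ with all counters zero and runs forever. Each state has one instruction, either ``increment counter $i$ and go to $q$'' or ``if counter $i$ is zero go to $q$, and otherwise decrement it and go to $q'$.'' Such machines simulate logarithmic space in polynomial time, by storing the work tape in counters~\cite{minsky,fmr}.

In round $r=1,2,\ldots$ our machine computes $f(r)$ and raises counter~1 to $2f(r)$. It never decrements counter~1. So after $j$ steps this counter is at most $2f(j)$, and it reaches $2f(r)$ within $r^{O(1)}$ steps. We may assume that $\|Q\|$ is even. As in undecidability proofs for register automata (see~\cite{dl}), we will represent the values of counters by names that are only compared for equality.

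\medskip\noindent{\bf Cells.}
Let $\ell=\|Q\|+2(k+1)$ and $L=3\ell$. Paths are simple and come with a direction. In a path $e_1,\ldots,e_L$, call $e_j$ \emph{inner} if $j\equiv2\pmod3$ and \emph{outer} otherwise. The path is a \emph{cell} if all of its inner edges are earlier than all of its outer edges, and its outer edges appear along it from earliest to latest.

We index the first $\|Q\|$ inner edges of a cell $P$ by $Q$. The \emph{state} of $P$ is the index of the earliest of them. The other inner edges form $k+1$ consecutive pairs, the \emph{registers} $P_0,\ldots,P_k$. The cell is \emph{final} if the first edge of $P_0$ is later than the second. Each register spans the closed interval of the edge order between its two edges. Two registers, of the same cell or of different cells, \emph{match} if their intervals intersect.

A \emph{step} is a path of $2L$ edges whose first half $P$ is a nonfinal cell. Suppose that its second half $P'$ is also a cell. If the state of $P$ increments counter $i$, we call $(P_i,P'_i)$ a \emph{link}. If it tests counter $i$ and $P_i$ does not match $P_0$, we call $(P'_i,P_i)$ a link. In these two cases we say that the step \emph{changes} register $i$. Let $\G_f$ consist of the graphs that obey the following rules.
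\begin{description}
\item[G1] There is no cycle with at most $2L$ edges.
\item[G2] Matching is transitive, and $P_0$ matches $P'_0$ for all cells $P$ and $P'$.
\item[G3] Every path of $L$ edges that starts at a vertex of degree at least three is a cell with state $q_0$ whose registers all match each other. Only the first vertex of a cell can have degree at least three.
\item[G4] In every step with first half $P$, the second half $P'$ is a cell. Its state is given by the instruction for the state of $P$, where counter $i$ is taken to be zero if and only if $P_i$ matches $P_0$. If the step does not change register $j$, then $P'_j$ matches $P_j$.
\item[G5] For all links $(a,b)$ and $(a',b')$, $a$ matches $a'$ if and only if $b$ matches $b'$. The second member of a link does not match register $0$ of any cell.
\item[G6] If $P$ and $P'$ are different final cells, then $P_1$ does not match $P'_1$.
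\end{description}
Every violation is witnessed by a subgraph with at most $5L$ edges, and it remains a violation in every supergraph. So we can compute a finite set of forbidden subgraphs for $\G_f$, none of which has isolated vertices.

\medskip\noindent{\bf Part 1.}
By G2, matching is an equivalence relation, and all registers numbered $0$ lie in one class $o$. By G5, the links define an injective partial map $\sigma$ on the classes, and $o$ is not in its image. So the classes $o,\sigma(o),\sigma^2(o),\ldots$ are distinct as far as they are defined.

Take a hub $b$ and a core edge $e$ at $b$. Walk forever in the core, starting from $b$ along $e$ and never returning along the edge just used. By G1, any $2L$ consecutive edges of the walk form a path. Cut the walk into pieces $P^0,P^1,\ldots$ of $L$ edges. By G3, $P^0$ is a cell, and by G4 each nonfinal cell is followed by a cell. The walk arrives at a hub within $m$ edges, and by G3 the piece in which it arrives is not a cell. So there is a first final cell $P^j$, it ends before this arrival, and $j\leq m$.

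We claim that for all $s\leq j$, the state of $P^s$ is that of the machine after $s$ steps, and $P^s_i$ lies in the class $\sigma^c(o)$, where $c$ is the value of counter $i$ at that time. For $s=0$ this is G3. Suppose that it holds for $s<j$. Then the zero test in G4 is correct, since $\sigma^c(o)=o$ only for $c=0$. An increment leads to $\sigma^{c+1}(o)$ by the definition of $\sigma$, and a decrement leads to $\sigma^{c-1}(o)$ by injectivity. The other registers keep their classes. This proves the claim. In particular, $P^j_1$ lies in $\sigma^c(o)$ for some $c\leq2f(m)$.

By G3, all vertices of the walk after $b$, up to the end of $P^j$, have degree two. So we can recover $(b,e)$ by walking backward from $P^j$, and different pairs $(b,e)$ give different final cells. By G6 there are at most $2f(m)+1$ pairs. Hence there are at most $\lfloor(2f(m)+1)/3\rfloor\leq f(m)$ hubs.

\medskip\noindent{\bf Part 2.}
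Number the ends of the edges of $G$ from $1$ to $2\|E(G)\|$. Let $t_i$ be the first time at which counter~1 has value $i$. These times are polynomial in $r$. Replace each edge $uv$, with end $i$ at $u$ and end $j$ at $v$, by a path made of three parts: a \emph{run} of $t_i+1$ \emph{blocks} directed away from $u$, one \emph{connecting} triple, and a run of $t_j+1$ blocks directed away from $v$. Each block consists of $\ell$ triples. Since $\ell$ is even, the path has an odd number of triples. This defines $G^*$ and $G^\circ$.

Number the blocks of each run from $0$, and divide the middle edges of each block into state edges and registers as for a cell. Assign to register $i$ of block $s$ the value of counter $i$ after $s$ steps, and assign $0$ to register $0$. Order the edges in four groups, from earliest to latest.
\begin{itemize}
\item First come the middle edges that are not in registers. We order them so that block $s$ of each run has the state of the machine after $s$ steps.
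\item Next come the edges of registers, sorted by value. For each value, we list one edge of every register with that value, and then the remaining edges of those registers. We choose the edge that is listed first so that exactly the last block of each run is final.
\item Next come the ports of the connecting triples.
\item Last come the ports of the blocks, sorted by their position within their block, with ties broken arbitrarily.
\end{itemize}
Every block is a cell, and two registers of blocks match if and only if they have the same value.

There are no other cells. Along any path of $G^*$, exactly every third edge is a middle edge. The second edge of a cell is the earliest of its first three, and so is a middle edge. Thus a cell consists of whole triples. Its ports get later along it, so it traverses each triple of a block forward. It cannot begin with a connecting triple, since it would traverse the next triple backward. It cannot continue past the end of a block, since the next port would be earlier. So it lies within one block, and therefore equals that block.

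The rules now follow. G1 holds because each edge of $G$ became a path of more than $2L$ edges. G2--G4 hold because each run spells out the computation from its start and has no vertex of degree three other than its first. G5 holds because the values in each link are of the form $(c,c+1)$. G6 holds because the runs end with different values of counter~1.
\end{proofs}

\section{Preferences That Encode Graphs}\label{s:domain}

The \emph{head} of a ballot consists of its top seven candidates (all candidates, if there are fewer), and the \emph{tail} consists of the others. Two ballots \emph{agree} if they rank the candidates common to their tails in the same order. Otherwise they \emph{conflict}. Write $a\lhd b$ if at least three ballots have both $a$ and $b$ in their tails and state $a>b$. A ballot \emph{lifts} $c$ if it states $c>a>b$ for some candidates $a$ and $b$ with $a\lhd b$ and $b\lhd c$.

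An election \emph{displays} an edge-ordered graph if the vertices of the graph are distinct ballots, its edges are distinct candidates, each edge is lifted by both of its ends, and $c\lhd c'$ whenever edge $c$ is earlier than edge $c'$. Let $\D_f$ consist of the elections that satisfy the following conditions.
\begin{description}
\item[D1] Two ballots that conflict rank the candidates common to their tails in exactly opposite orders.
\item[D2] There are no two disjoint pairs of conflicting ballots.
\item[D3] No candidate is lifted by three ballots.
\item[D4] No forbidden subgraph of $\G_f$ is displayed.
\end{description}
Let $\D_f^*$ consist of the elections in $\D_f$ in which no candidate is lifted by three \emph{voters}.

\begin{lemma}\label{l:finite}
$\D_f$ and $\D_f^*$ are finitely defined, and their forbidden configurations can be computed from a machine for $f$. $\D_f$ is closed under duplicating voters.
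\end{lemma}

\begin{proofs}
Unfold the definitions. A violation names a computably bounded number of voters and candidates. It asserts that certain comparisons hold, that certain candidates are in certain tails, and that certain voters, ballots, or candidates are distinct. If these assertions hold in a subelection, they hold in the whole election. Conversely, they remain true if we keep only the named voters, the named candidates, the heads of the named voters, and one distinguishing pair of candidates for any two named voters with different ballots. So it suffices to forbid all violating elections up to a computable size. The last statement holds because D1--D4 mention only ballots.
\end{proofs}

\begin{lemma}\label{l:structure}
Given an election in $\D_f$, we can compute in polynomial time a partition of its ballots into at most three classes and a set $Z$ of at most $43$ candidates with the following properties.
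\begin{enumerate}
\item Ballots in the same class agree, and each class has a ballot whose head is contained in $Z$.
\item Each candidate outside $Z$ is in the head of at most two ballots. If the election is in $\D^*_f$, it is in the head of at most two voters.
\item Let $\Gamma$ be the graph on the ballots in which each candidate outside $Z$ that is in the heads of two ballots is an edge between them. Then $\Gamma$ has at most $f(m)$ hubs.
\end{enumerate}
\end{lemma}

\begin{proofs}
If there is a conflicting pair of ballots, choose one and put each of its members in a class of its own. Call all other ballots \emph{regular}. They agree pairwise by D2, and they form one class if there are any. If there are at most two regular ballots, let $Z$ be the union of all heads, and we are done.

Otherwise choose three regular ballots. Let $Y$ be the set of candidates that are in the tails of these three ballots and of all nonregular ballots. The three ballots rank $Y$ in the same order, and $a\lhd b$ whenever $a$ precedes $b$ in it. Let $Z$ consist of $C-Y$ and the first eight members of $Y$ (all members, if there are fewer). Then $\|Z\|\leq5\cdot7+8$, and part~1 holds.

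Suppose that $c\notin Z$ is in the head of a ballot $v$. Then $v$ is regular. Its head contains at most six of the first eight members of $Y$, so two of them are in its tail, say $a$ before $b$. Since $v$ agrees with the three chosen ballots, it states $c>a>b$. Thus $v$ lifts $c$, and part~2 follows. Moreover, the election displays $\Gamma$, with its edges ordered as in $Y$. So $\Gamma\in\G_f$ by D4, and part~3 follows from Lemma~\ref{l:graphs}.
\end{proofs}

We can treat the Young and Dodgson systems with one algorithm. A \emph{selection} assigns to some of the voters a candidate, called the voter's \emph{stop}. Such a voter \emph{counts} the candidates that it ranks above its stop. A voter without a stop counts nothing. Let $\cnt(c)$ be the number of voters that count $c$. A voter is \emph{long} if it has a stop and this stop is in its tail.

\begin{lemma}\label{l:select}
Suppose we are given an election in $\D_f$, a number $H$, and a set $S$ of candidates whose size is bounded by a constant. For each ballot we are told whether its voters may have no stop and which stops they may have, where all permitted stops are in its head or in $S$. In time $N^{O(f(m)+1)}$ we can list all pairs
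\[
\Bigl(\text{number of voters with a stop},\ \sum_c\cnt(c)\Bigr)
\]
that are attained by permitted selections with $\cnt(c)\leq H$ for all $c$.
\end{lemma}

\begin{proofs}
Apply Lemma~\ref{l:structure}. An \emph{option} for a ballot says how many of its voters make each permitted choice. Each ballot has polynomially many options. For each class $\kappa$ and each $s\in S$, let $d_{\kappa,s}$ be the number of long voters in $\kappa$ with stop $s$. We try all of the polynomially many values for these numbers.

Let $\varepsilon_{\kappa,s}(c)$ be $1$ if some ballot in $\kappa$ states $c>s$ with both candidates in its tail, and $0$ otherwise. Since ballots in a class agree, a voter in $\kappa$ that has $c$ in its tail counts $c$ if and only if it is long and its stop $s$ has $\varepsilon_{\kappa,s}(c)=1$. So $\cnt(c)$ equals $\sum_{\kappa,s}\varepsilon_{\kappa,s}(c)\,d_{\kappa,s}$ plus a correction that depends only on the options of the ballots that have $c$ in their head. For $c\notin Z$, the condition $\cnt(c)\leq H$ therefore involves no ballot, one ballot, or the two ends of an edge of $\Gamma$.

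Attach to each option the vector of its contributions to the numbers $d_{\kappa,s}$, to $\cnt(c)$ for each $c\in Z$, and to the two quantities that we want to list. These vectors have constant dimension, and their sums have polynomially bounded entries. It suffices to find all vector sums of choices of options that meet the conditions for $c\notin Z$. We then keep the sums that have the assumed values $d_{\kappa,s}$ and meet the conditions for $c\in Z$.

Try all options for the at most $f(m)$ hubs of $\Gamma$. After the hubs are deleted, each component has at most one cycle, since otherwise its core would have a vertex of degree at least three, which would be a hub. Treat the components one at a time. If there is a cycle, try all options for one of its vertices. What remains is a forest. Working up from the leaves, compute for each vertex and each of its options the set of sums attainable in its subtree. Finally, add the sets for the different components. All of these sets have polynomial size.
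\end{proofs}

Our hardness proofs use elections of the following form. Take $G^*$ from Lemma~\ref{l:graphs}. Let $X$ be a list that consists of some \emph{fillers}, then the edges of $G^*$ from earliest to latest, and then some more fillers. The candidates are the members of $X$ and at most four \emph{special} candidates. For a vertex $u$, let $E_u$ list the edges at $u$ from latest to earliest. Let $\pi$ and $\pi_u$ be orders of the special candidates. A \emph{standard election} has the following voters.
\begin{description}
\item[Type I] For each vertex $u$ of $G^*$, one voter voting $(E_u>\pi_u>X-E_u)$.
\item[Type II] Some voters voting $(\pi>X)$.
\item[Type III] Some voters voting $(X>\pi)$.
\end{description}
We also use two variants. In a \emph{split} election, some Type~III voters move one and the same special candidate to the top. In a \emph{reversed} election, all Type~III voters list $X$ in reverse.

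\begin{lemma}\label{l:standard}
Standard, split, and reversed elections are in $\D_f^*$.
\end{lemma}

\begin{proofs}
The tail of a Type~I or Type~II ballot is a sublist of $X$. In a standard or split election, every tail is a sublist of $(X>\pi)$, so there are no conflicts. In a reversed election, every conflict involves the single Type~III ballot, which is exactly opposite to each other ballot on the candidates common to their tails. This gives D1 and D2.

A special candidate is in the tail of at most two ballots, and at most one ballot reverses $X$. So $a\lhd b$ implies that $a$ and $b$ are in $X$ and that $a$ precedes $b$. It follows that Type~II and Type~III voters lift nothing, and that the voter for $u$ lifts only edges at $u$. So no candidate is lifted by three voters, and every displayed graph without isolated vertices is a subgraph of $G^*\in\G_f$.
\end{proofs}

\subsection{Young Elections}

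\begin{theorem}\label{t:young}
For Young and strongYoung, the score and winner problems on $\D_f$ have level $f$. The reduction to the score problem can be made to produce only reversed elections with two special candidates.
\end{theorem}

\begin{proofs}
To test whether exactly $s\geq1$ voters can be kept for candidate $q$, apply Lemma~\ref{l:select} with $S=\{q\}$. A kept voter has stop $q$, and a deleted voter has no stop. Take $H=\lfloor s/2\rfloor$ for Young and $H=\lfloor(s-1)/2\rfloor$ for strongYoung. This computes all scores within the time bound.

The reduction follows the set-packing construction of Rothe, Spakowski, and Vogel~\cite{rsv}. Given $(1^r,G,t)$, build $G^*$. It has $\|V(G)\|+2h$ vertices for some $h\geq\|V(G)\|$. Let $k=t+h$. Then $\alpha(G)\geq t$ if and only if $\alpha(G^*)\geq k$. Also, $2\leq k\leq\|V(G^*)\|\leq3k$.

Use a standard election with one filler at each end of $X$ and with $\pi=(p>z_1>z_2>z_3)$. Each $\pi_u$ is one of
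\[
(z_1>z_2>z_3>p),\qquad(z_2>z_3>p>z_1),\qquad(z_3>p>z_1>z_2),
\]
and we use each of these orders at most $k$ times. For Young, take one Type~II voter and $k$ Type~III voters.

Suppose that we keep the Type~I voters for a set $U$ of vertices, $a$ Type~II voters, and $b$ Type~III voters. For $x\in X$, let $d(x)$ be the number of ends of $x$ in $U$, where $d(x)=0$ for a filler. Every voter who prefers some $z_i$ to $p$ is of Type~I, and all Type~I voters prefer $z_3$ to $p$. So $p$ is a weak Condorcet winner if and only if
\[
\|U\|\leq a+b\qquad\text{and}\qquad2d(x)\leq\|U\|+a-b\ \text{ for all }x\in X.\tag{$*$}
\]
If $U$ is empty, at most two voters are kept. Otherwise some $d(x)$ is positive, and $(*)$ gives $2d(x)\leq\|U\|+a-b\leq2a\leq2$ for all $x$. So for nonempty $U$, $(*)$ holds if and only if $U$ is independent, $a=1$, and $b=\|U\|-1$. The Young score of $p$ is therefore $2\min(\alpha(G^*),k+1)$.

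Let $x_0$ be the first filler. Only Type~III voters prefer $x_0$ to $p$, and they rank $x_0$ first. So its score is exactly $2k$. Every other member of $X$ is preferred to $x_0$ by at most two voters. Each of $z_1>p$, $z_2>z_1$, and $z_3>z_2$ is stated by at most $k$ voters. So no candidate other than $p$ has a score above $2k$. Thus $p$ is a winner if and only if its score is at least $2k$, which holds if and only if $\alpha(G)\geq t$.

For strongYoung, take two Type~II voters and $k+1$ Type~III voters. The inequalities in $(*)$ become strict. If $U$ is empty, at most three voters are kept. Otherwise we have $2d(x)+1\leq\|U\|+a-b\leq2a-1\leq3$, and the conditions hold if and only if $U$ is independent, $a=2$, and $b=\|U\|-1$. The score of $p$ is $2\min(\alpha(G^*),k+2)+1$, the score of $x_0$ is $2k+1$, and all other scores are at most $2k$. So the same equivalences hold with threshold $2k+1$.

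Finally, deleting $z_1$ and $z_2$ and reversing $X$ in the Type~III votes does not change $(*)$, and so does not change the score of $p$.
\end{proofs}

\subsection{Dodgson Elections}

For Dodgson scores the order of a tail does matter, since a candidate can be moved part of the way up it. The main step is to show that an optimal solution does this at only a bounded number of places.

\begin{theorem}\label{t:dodgson}
For Dodgson and weakDodgson, the score and winner problems on $\D^*_f$ have level $f$, and all scores can be computed in time $N^{O(f(m)+1)}$. The reduction to the score problem can be made to produce only standard elections with two special candidates, or only reversed elections with two special candidates.
\end{theorem}

\begin{proofs}
We first compute the score of a candidate $q$. It suffices to move $q$ upward, because placing $q$ above a candidate that started $j$ positions higher takes at least $j$ swaps in that vote. So a solution is a selection in which each voter has a stop that it ranks at or above $q$, and the voter counts the candidates that remain above $q$. We must maximize $\sum_c\cnt(c)$ subject to $\cnt(c)\leq H$ for all $c$. Here $H=\lfloor(n-1)/2\rfloor$ for Dodgson and $H=\lfloor n/2\rfloor$ for weakDodgson.

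Fix an optimal selection and apply Lemma~\ref{l:structure}. We claim that the long voters of any one class have at most $17$ different stops outside $Z\cup\{q\}$. Let $s_1,\ldots,s_j$ be these stops, and assume $j>8$. They all lie in the tail of a ballot of the class whose head is contained in $Z$. Number them in the order of that ballot, from the top. Let $v_i$ be a long voter of the class with stop $s_i$.

Let $b=s_j$. One of $s_1,\ldots,s_8$ is in the tail of $v_j$, and we call it $a$. Then $v_j$ states $a>b>q$, and all three are in its tail. We have $\cnt(b)=H$, since otherwise $v_j$ could count $b$ as well.

Consider any voter $v$, of any class, that counts $b$ and has both $a$ and $b$ in its tail. Then $v$ and $v_j$ both state $b>q$ within their tails. By D1 they agree, so $v$ states $a>b$ and counts $a$. At most four voters have $a$ or $b$ in their head. Hence at most four voters count $b$ but not $a$. Since $\cnt(a)\leq H=\cnt(b)$, at most four voters count $a$ but not $b$.

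On the other hand, all but at most four of the $j-9$ voters $v_9,\ldots,v_{j-1}$ have both $a$ and $b$ in their tail. Such a voter $v_i$ states $a>s_i>b$, and so counts $a$ but not $b$. Thus $j-13\leq4$, which proves the claim.

So the stops of all long voters lie in a set $S$ of at most $43+1+3\cdot17$ candidates. We try all such sets and apply Lemma~\ref{l:select}. This gives the time bound.

\medskip
We now give the reduction. As in~\cite{btt}, we use dummy candidates to make unwanted moves expensive. Given $(1^r,G,t)$, build $G^\circ$ and $G^*$, and compute $k\geq0$ such that $\alpha(G)\geq t$ if and only if $\tau(G^\circ)\leq k$. Call a vertex of $G^*$ \emph{old} if it is a vertex of $G^\circ$, and \emph{new} otherwise. Let
\[
\nu=\|V(G^*)\|,\qquad K=\|E(G^*)\|+k,\qquad H=2K+\nu.
\]
Use a split election with $K$ fillers at each end of $X$ and with the following $2H+1$ voters.
\begin{description}
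\item[Type I] For each old vertex $u$, one voter voting $(E_u>z>p>y>X-E_u)$. For each new vertex $u$, one voter voting $(E_u>p>y>z>X-E_u)$. For a new vertex, $E_u$ is a port followed by a middle edge.
\item[Type II] $H+2-\nu$ voters voting $(p>y>z>X)$.
\item[Type III] $K-2$ voters voting $(X>p>y>z)$, and $H+1-K$ voters voting $(y>X>p>z)$.
\end{description}
The number of voters is odd, so Dodgson and weakDodgson scores coincide.

Each edge of $G^*$ is preferred to $p$ by exactly $H+1$ voters, and every other candidate is preferred to $p$ by at most $H$. So $p$ becomes a Condorcet winner if and only if it passes each edge at least once. Passing an edge in a Type~III vote takes more than $K$ swaps. We show that the least cost using only Type~I votes is $\|E(G^*)\|+\tau(G^\circ)$.

Given a vertex cover $U$ of $G^\circ$, move $p$ to the top of the votes for $U$. In each triple, what remains to be passed is the middle edge and at most one port. We can pass exactly these in the vote of one of the two new vertices of the triple. Each edge is then passed once, and $z$ is passed $\|U\|$ times.

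Conversely, given a solution, let $U$ be the set of old vertices in whose votes $p$ moves. Then $z$ is passed $\|U\|$ times. If an edge of $G^\circ$ has no end in $U$, both ports of its triple must be passed in the votes of new vertices, and so its middle edge is passed twice. The size of $U$ plus the number of such edges is at least $\tau(G^\circ)$. It follows that the score of $p$ is at most $K$ if and only if $\alpha(G)\geq t$.

Candidate $y$ needs exactly $K$ more votes over $p$, and can get them with $K$ swaps in Type~II votes. Each remaining candidate is preferred to $y$ by at most $\max(K,\nu)$ voters. So each of them loses to $y$ and needs more than $K$ swaps to beat $y$. Thus $y$ has score $K$, and $p$ is a winner if and only if $\alpha(G)\geq t$.

The argument about the score of $p$ is unchanged if we delete $y$, which gives a standard election. It is also unchanged if we then reverse $X$ in the Type~III votes.
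\end{proofs}

\section{Preferences with Easy Winners}\label{s:easy}

To separate score from winner, we now restrict the domains further. The restrictions keep the hard instances of the score problem and make the winner problem easy.

\subsection{Young, strongYoung, and weakDodgson Elections}

\begin{lemma}\label{l:gs}
Reversed elections with two special candidates are group-separable. On group-separable elections, the winner problems for Young, strongYoung, and weakDodgson are in \p.
\end{lemma}

\begin{proofs}
Take a set of at least two candidates in a reversed election. If it meets $X$, let $x$ be its member that comes last in $X$. Every voter ranks $x$ first or last within the set, so we can split off $x$. Otherwise the set consists of the two special candidates. (These are caterpillar elections in the sense of~\cite{fko}.)

A group-separable election with an odd number of voters has a Condorcet winner: repeatedly split the candidates and pass to the part that the majority prefers. If the number of voters is even, deleting any one voter produces a Condorcet winner, and this candidate is a weak Condorcet winner of the whole election. So, as in~\cite{bbhh,fh}, the Young and weakDodgson winners are exactly the weak Condorcet winners. The best strongYoung score is at least $n-1$, and we find the strongYoung winners by trying all ways to delete at most one voter.
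\end{proofs}

\subsection{Dodgson Elections}

A weak Condorcet winner can have a large Dodgson score, so here we use a different restriction. Let $\mathcal{B}$ consist of the elections in which no two ballots conflict and in which, for all distinct candidates $a,b,c$, at least one of $a>b>c$, $b>c>a$, and $c>a>b$ is stated by at most two voters. As in Lemma~\ref{l:finite}, this domain is finitely defined.

\begin{lemma}\label{l:b}
Standard elections with two special candidates are in $\mathcal{B}$. For every gauge $g$, Dodgson-Winner on $\D^*_g\cap\mathcal{B}$ is in \p.
\end{lemma}

\begin{proofs}
Standard elections have no conflicts. If three candidates include two members of $X$, then one of the three rotations ranks these two against the order of $X$, and at most two voters do that. If they include both special candidates, then one rotation puts the third candidate between these two, and no voter does that.

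Now take an election in $\D_g^*\cap\mathcal{B}$. If $m\leq7$, Theorem~\ref{t:dodgson} gives all scores in polynomial time. Otherwise we show that some candidate has a Dodgson score bounded by an absolute constant. The winners can then be found by trying all sequences of that many swaps.

Fix a ballot $w$, and let $u$ be the first candidate in its tail. Since there are no conflicts, a candidate that a voter ranks above $u$ is in the head of that voter or in the head of $w$. So each voter ranks at most $14$ candidates above $u$, and at most $28$ candidates beat $u$. If $n<8$, the score of $u$ is at most $98$. So assume $n\geq8$.

Let $\mg(a,b)$ be the number of voters who state $a>b$ minus the number who state $b>a$. Note that $\mg(a,b)+\mg(b,c)$ is at most twice the number of voters who state $a>b>c$. Suppose that $\mg(a,b)$ and $\mg(b,c)$ are both at least $d\geq3$. Then at least three voters state $a>b>c$, so one of the other two rotations is stated by at most two voters. This gives $\mg(c,a)+d\leq4$, that is, $\mg(a,c)\geq d-4$.

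Start with $q_0=u$, and for as long as possible choose $q_{i+1}$ with $\mg(q_{i+1},q_i)\geq120$. By induction, $\mg(q_j,q_i)\geq120-4(j-i-1)\geq8$ for $i<j\leq29$. If $q_{29}$ existed, then $q_1,\ldots,q_{29}$ would be distinct candidates that beat $u$. So the sequence ends earlier, at a candidate $q$. Then $\mg(c,q)<120$ for all $c$, and either $q=u$ or $\mg(q,u)\geq8$.

Let $U$ be the set of voters who rank $q$ at or above $u$. In both cases $\|U\|\geq n/2+4$. Call $c\neq q$ a \emph{rival} if $\mg(c,q)\geq0$. A rival is above $q$, and hence above $u$, in at least four votes of $U$. So it is in the head of $w$ or in the heads of four voters, and in the latter case it is in the set $Z$ of Lemma~\ref{l:structure}. Thus there are at most $50$ rivals.

For each rival $c$, choose $60$ voters of $U$ who state $c>q$, or all of them if there are fewer. Move $q$ to the top of all chosen votes. Now $q$ beats each rival $c$, either because the margin of $c$ has dropped by at least $120$, or because all of $U$ prefers $q$ to $c$. So the score of $q$ is at most $50\cdot60\cdot14$.
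\end{proofs}

We can now prove Theorem~\ref{t:main}.

\smallskip
\begin{proofs}
Let $\mathcal{GS}$ be the group-separable domain. We use
\[
\begin{array}{ll}
\D_f\cup(\D_g\cap\mathcal{GS})&\text{for Young and strongYoung,}\\[2pt]
\D^*_f\cup(\D^*_g\cap\mathcal{GS})&\text{for weakDodgson,}\\[2pt]
\D^*_f\cup(\D^*_g\cap\mathcal{B})&\text{for Dodgson.}
\end{array}
\]
These domains are effectively finitely defined, by Lemma~\ref{l:finite} and closure under union and intersection. The first one is closed under duplicating voters. We can test in polynomial time which term of the union contains a given election.

On the first term, both problems have level $f$ by Theorems~\ref{t:young} and~\ref{t:dodgson}. On the second term, the winner problem is in \p\ by Lemmas~\ref{l:gs} and~\ref{l:b}. These lemmas and Lemma~\ref{l:standard} also show that the second term contains the elections produced by the reductions from $g$-Independent-Set to the score problem. So on the second term the score problem has level $g$. Since $f\leq g$, on the union the winner problem has level $f$ and the score problem has level $g$.

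If $f=0$, then $f$-Independent-Set has no instances and we can omit the first term. This gives part~1.
\end{proofs}

\section{Future Work}

Our domains for Dodgson and weakDodgson limit how many voters can lift a candidate. Does Theorem~\ref{t:main} hold for these systems on domains that are closed under duplicating voters?

Our construction stores a computation in the order of the candidates, and dichotomous votes provide no such order. So a classification of Young score on finitely defined domains of dichotomous preferences is still possible. For Kemeny elections, score and winner are Turing-equivalent on every domain considered here~\cite{fh}, but we do not know whether their common complexity can be intermediate.

Finally, we use many forbidden configurations, and they are large. It would be interesting to classify the domains that are defined by a single one.

\begin{thebibliography}{99}
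\small
\bibitem{bh} M. Ballester and G. Haeringer. A characterization of the single-peaked domain. \emph{Social Choice and Welfare}, 36, 2011.
\bibitem{btt} J. Bartholdi, C. Tovey, and M. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare}, 6, 1989.
\bibitem{bg} M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. In \emph{Proc.\ ICALP}, 2008.
\bibitem{bgp} M. Bodirsky and S. Guzm\'an-Pro. Hereditary first-order logic: The tractable quantifier prefix classes. arXiv:2411.10860.
\bibitem{bbhh} F. Brandt, M. Brill, E. Hemaspaandra, and L. Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. \emph{Journal of Artificial Intelligence Research}, 53, 2015.
\bibitem{braunfeld} S. Braunfeld. The undecidability of joint embedding and joint homomorphism for hereditary graph classes. \emph{Discrete Mathematics and Theoretical Computer Science}, 21, 2019.
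\bibitem{bcw} R. Bredereck, J. Chen, and G. Woeginger. A characterization of the single-crossing domain. \emph{Social Choice and Welfare}, 41, 2013.
\bibitem{dl} S. Demri and R. Lazi\'c. LTL with the freeze quantifier and register automata. \emph{ACM Transactions on Computational Logic}, 10, 2009.
\bibitem{dodgson} C. Dodgson. A method of taking votes on more than two issues. Pamphlet, 1876.
\bibitem{elp} E. Elkind, M. Lackner, and D. Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092.
\bibitem{nearly} P. Faliszewski, J. Jabrocki, S. Ka\'zmierowski, K. Pek\'arkov\'a, \v{S}. Schierreich, and I. Schlotter. Nearly group-separable elections. arXiv:2609.33535.
\bibitem{fko} P. Faliszewski, A. Karpov, and S. Obraztsova. The complexity of election problems with group-separable preferences. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.
\bibitem{fmr} P. Fischer, A. Meyer, and A. Rosenberg. Counter machines and counter languages. \emph{Mathematical Systems Theory}, 2, 1968.
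\bibitem{fh} Z. Fitzsimmons and E. Hemaspaandra. Election score can be harder than winner. arXiv:1806.08763.
\bibitem{gjs} M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
\bibitem{hh} E. Hemaspaandra and L. Hemaspaandra. Dichotomy for voting systems. \emph{Journal of Computer and System Sciences}, 73, 2007.
\bibitem{hhr} E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. \emph{Journal of the ACM}, 44, 1997.
\bibitem{hs} E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.
\bibitem{inada} K. Inada. A note on the simple majority decision rule. \emph{Econometrica}, 32, 1964.
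\bibitem{js} D. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In \emph{Proc.\ SODA}, 1999.
\bibitem{ll} M.-L. Lackner and M. Lackner. On the likelihood of single-peaked preferences. \emph{Social Choice and Welfare}, 48, 2017.
\bibitem{ladner} R. Ladner. On the structure of polynomial time reducibility. \emph{Journal of the ACM}, 22, 1975.
\bibitem{minsky} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{poljak} S. Poljak. A note on stable sets and colorings of graphs. \emph{Commentationes Mathematicae Universitatis Carolinae}, 15, 1974.
\bibitem{rsv} J. Rothe, H. Spakowski, and J. Vogel. Exact complexity of the winner problem for Young elections. \emph{Theory of Computing Systems}, 36, 2003.
\bibitem{young} H. P. Young. Extending Condorcet's rule. \emph{Journal of Economic Theory}, 16, 1977.
\end{thebibliography}

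\end{document}
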